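\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\w}{\mathsf{w}}

\title{Undecidability and Complexity of\\ Implicit Model Identification for the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard solvers for sparsity regularized problems produce iterates with exact zeros, and under a non-degeneracy condition these zeros eventually agree with those of the solution. This is called implicit model identification. We ask whether one can tell when it happens. We prove that cyclic coordinate descent and accelerated proximal gradient methods, including FISTA, simulate arbitrary Turing machines on strongly convex Lasso problems with a fixed, well-conditioned design. For both methods it is undecidable whether an inactive feature will ever enter the support again. For coordinate descent it is also undecidable whether the model is ever identified, even when the condition number is arbitrarily close to one. In contrast, we prove that the support of plain proximal gradient descent stabilizes on every Lasso problem, degenerate or not, at a computable time. Finally, under the usual non-degeneracy condition, deciding whether a feature has been identified is EXPTIME-complete for proximal gradient descent and for coordinate descent. Since the model itself can be computed in polynomial time, this separates implicit from explicit identification unconditionally.
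\end{abstract}

\section{Introduction}
Sparse linear models are fitted in order to learn which features matter, and the Lasso \cite{tib} is the basic example. For $A\in\R^{n\times d}$, $y\in\R^n$ and $\lambda>0$, it solves
\begin{equation}\label{eq:lasso}
\min_{x\in\R^d}\ \PP(x):=\tfrac12\|Ax-y\|^2+\lambda\|x\|_1 .
\end{equation}
The standard solvers are proximal gradient descent (PGD) \cite{cw}, accelerated proximal gradient (APG) methods such as FISTA \cite{bt}, and cyclic coordinate descent (CD) \cite{fht}.

Bao, Gu and Huang \cite{bgh} distinguish two ways of finding the support of the solution $x^*$. Identification is \emph{explicit} when a test certifies that a feature can be discarded, as in safe screening \cite{fgs,nfs}. It is \emph{implicit} when the iterates simply have the right support from some time on. They object that implicit results assert the existence of this time without a usable estimate of it, and this motivates their doubly stochastic method with screening.

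What is known about implicit identification depends on non-degeneracy. Under that condition, identification takes finitely many steps for PGD and inertial variants \cite{lfp} and for CD \cite{kbgsv}, and there are upper bounds in terms of the condition number and the dual margin \cite{nsh}. Without it, the support of PGD eventually lies between $\supp(x^*)$ and the equicorrelation set \cite{fmp}, which still allows it to change forever. These results do not say whether the objection of \cite{bgh} reflects a weakness of the analysis or a property of the algorithms. We show that it is a property of the algorithms. Table~\ref{tab} gives a summary.

\begin{table}[t]
\centering
\caption{Our results for the Lasso. ``Feature'' asks whether a given feature is identified by a given iteration. ``Model'' asks whether the whole support is ever identified. A dash marks a case not settled here. Computing $\supp(x^*)$ explicitly takes polynomial time.}
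\label{tab}
\small
\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Method} & \textbf{Always stabilizes} & \textbf{Feature} & \textbf{Feature, non-degenerate} & \textbf{Model}\\
\hline
PGD & yes & decidable & EXPTIME-complete & decidable\\
CD & no & undecidable & EXPTIME-complete & undecidable\\
APG & no & undecidable & -- & --\\
\hline
\end{tabular}
\end{table}

Several earlier results show that simple iterations can compute. Recurrent networks with asymmetric weights simulate Turing machines \cite{ss}, and their stability is undecidable \cite{bbkt}. Symmetric Hopfield networks simulate space-bounded machines by means of a clock and rapidly decreasing weights \cite{orp,so}. We borrow these two devices, and the tape encoding of \cite{ss}. However, Hopfield networks keep their memory in the wells of a non-convex energy, and Problem~\eqref{eq:lasso} has no such wells. Predicting the simplex method \cite{fs} is PSPACE-hard, and so is predicting online gradient descent, whose loss changes at every step \cite{crw}. For the Lasso itself, the regularization path can be exponentially long \cite{my}, and solutions can be non-computable from inexact data \cite{bhv}. Here the data are exact, the objective is fixed and strongly convex, and its minimizer is easy to compute. To our knowledge, no undecidability result was known for these solvers in this setting.

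\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove that implicit identification is undecidable for CD and APG, and that finite identification times admit no computable bound (Theorems~\ref{thm:cd} and~\ref{thm:apg}). The design is fixed, the methods start at zero, and only $y$ varies.
\item We prove that on non-degenerate instances the feature problem is EXPTIME-complete for PGD and CD (Theorem~\ref{thm:exp}). No polynomial-time algorithm can distinguish a feature identified after two iterations from one that needs exponentially many.
\item We prove that the sign pattern of PGD is eventually constant on every Lasso instance, and that its identification times are computable (Theorem~\ref{thm:pgd}). Thus adding momentum, or updating coordinates in turn, makes a decidable problem undecidable.
\end{itemize}

\section{Preliminary}

\subsection{Notations and Background}
Write $a_+=\max(a,0)$, $a_-=(-a)_+$ and $\soft_\lambda(a)=(a-\lambda)_+-(a+\lambda)_-$, coordinatewise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_\infty$ is the maximum norm or the largest absolute row sum. Let $Q=A^\top A$, with largest eigenvalue $L$ and smallest eigenvalue $\mu$.

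All methods start from $x^{-1}=x^0=0$ and use exact arithmetic. For a step size $\eta\in(0,1/L]$, APG is
\[
\bar x^t=x^t+\beta_t(x^t-x^{t-1}),\qquad
x^{t+1}=\soft_{\eta\lambda}\big(\bar x^t-\eta A^\top(A\bar x^t-y)\big),
\]
and PGD is the case $\beta_t=0$. One iteration of CD, also called a sweep, minimizes $\PP$ exactly over $x_1,\dots,x_d$ in turn.

In computational statements, $A,y,\lambda,\eta$ are rational and written in binary. Convex quadratic programs are solvable exactly in polynomial time \cite{ktk}. Hence, for $\mu>0$, the solution $x^*$ and the dual solution $\theta^*=y-Ax^*$ are computable in polynomial time. All our hardness results therefore remain true when both are supplied.

\subsection{Definitions and Assumptions}

\begin{definition}[Equicorrelation set]
Let $\mathcal S^*=\{j:|A_j^\top\theta^*|=\lambda\}$. An instance with $\mu>0$ is non-degenerate if $\mathcal S^*=\supp(x^*)$.
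\end{definition}

\begin{definition}[Identification times]
Let $K_j$ be the least $k$ such that, for all $t\ge k$, $x_j^t\ne0$ if and only if $x_j^*\neq0$. Put $K_j=\infty$ if there is no such $k$, and $K=\max_jK_j$. If the solution is not unique, $x^*$ denotes the limit of the iterates.
\end{definition}

\begin{assumption}\label{ass}
The momentum of APG satisfies $\beta_t\in[0,1]$, with $\beta_t>0$ for $t\ge2$, and there is a rational $\nu>3$ such that
\[
\nu_t:=\frac{(1+\beta_t)(1+\beta_{t+1})}{\nu\,\beta_{t+1}}\in\Big[1,\frac54\Big]\qquad\text{for all }t\ge1.
\]
\end{assumption}

This covers the usual choices. For constant $\beta\in(0,1]$, take $\nu$ at or slightly below $(1+\beta)^2/\beta\ge4$. For $\beta_t=\frac{t-1}{t+2}$, we have $\nu\nu_t=4+\frac3{t(t+2)}$, so $\nu=4$ works. The original FISTA rule is $\beta_t=(\tau_t-1)/\tau_{t+1}$ with $\tau_1=1$ and $\tau_{t+1}^2-\tau_{t+1}=\tau_t^2$. Here $\tau_{t+1}-\tau_t\in[\frac12,\frac58]$, so
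\[
\nu\nu_t=(\tau_t+\tau_{t+1}-1)(\tau_{t+1}+\tau_{t+2}-1)/\tau_t^2\in[3.75,\,4.68],
\]
and $\nu=15/4$ works.

\section{Proposed Construction}
The iterates converge to a unique point, so they cannot store a computation at any fixed scale. We store it in the direction of the error $x^t-x^*$. The difficulty is that $Q$ is symmetric: every coordinate acts back on those that act on it, and this feedback must be controlled exactly for an unlimited time.

\medskip
\noindent\textbf{Networks.} A network is a pair $(W,b)$ of a symmetric rational matrix and a rational vector. We call $W_{ik}$ the link between $i$ and $k$, and $b_i$ the bias of $i$.
\begin{itemize}
\item For PGD and APG we require $0\preceq W\prec I$, and the update is $x^{t+1}=(W\bar x^t+b)_+$.
\item For CD we require a zero diagonal and $\|W\|<1$, and a sweep sets $x_i\leftarrow((Wx)_i+b_i)_+$ for each $i$ in turn.
\end{itemize}
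The quantity whose positive part is $x_i^t$ is the \emph{drive} of $i$ at time $t$. The \emph{run from $\hat x$} has $x^0=0$ and $x^1=\hat x$, and follows the update afterwards.

\begin{property}\label{prop}
A network has a unique fixed point. All iterates and drives of a run are bounded by a number computable from $(W,b,\hat x)$ in polynomial time.
\end{property}
\begin{proof}
The update is the corresponding method for minimizing the strongly convex function $f(x)=\frac12x^\top(I-W)x-b^\top x$ over $x\ge0$, so its only fixed point is the minimizer. From $t=2$ on, CD does not increase $f$. For PGD and APG, the standard descent inequality \cite[Lemma 2.3]{bt}
\[
f(x^{t+1})+\tfrac12\|x^{t+1}-x^t\|^2\le f(x^t)+\tfrac12\|\bar x^t-x^t\|^2
\]
shows that $f(x^t)+\frac12\|x^t-x^{t-1}\|^2$ does not increase from $t=2$ on. So the run stays in an explicit sublevel set of $f$.
\end{proof}

\noindent\textbf{Clocks.} A clock with horizon $T\le\infty$ and rate $\rho\in(0,1)$ is a run with distinguished coordinates $g_1,\dots,g_m$, called gates, whose drives have absolute value at least $\rho^t$ for $2\le t\le T$. A gate is \emph{open} when its drive is positive and \emph{closed} when it is negative.

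\medskip
\noindent\textbf{Gated Signals.} A signal consists of layers $z_0,\dots,z_m\in\R^N$, with a symmetric block matrix $\Sigma$. We require $\Sigma\succeq0$ for PGD and APG, and zero diagonal blocks for CD. The signal starts from $z^0=0$ and a given $z^1$. It follows the update of the network $(\epsilon\Sigma,0)$, except that only layer $0$ takes a positive part. A layer $\ell\ge1$ is set equal to its drive when $g_\ell$ is open, and to zero when $g_\ell$ is closed. For CD, layer $\ell\ge1$ is updated at the position of $g_\ell$, and layer $0$ at a position of our choice.

We will hide the signal in the differences between copies of a gate, where the clock cannot see it. Closed gates erase the unwanted feedback exactly. The signal then travels in one direction around a ring of layers and applies an arbitrary map $r\mapsto(Mr)_+$ on each trip.

\section{Theoretical Analysis}
We begin with four lemmas used by the constructions. We then build a clock for each method, and finally show that PGD has no infinite clock that keeps switching.

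\subsection{Useful Lemmas}

\begin{lemma}\label{lem:lasso}
Given a network $(W,b)$, a start $\hat x$ and $\delta>0$, one can compute in polynomial time a Lasso instance with $\lambda=\eta=1$ and $\|I-Q\|<\min(1,\|W\|+\delta)$, whose features include the coordinates of the network, such that:
\begin{enumerate}
\item On those features, the iterates for $t\ge2$ and the solution equal the run from $\hat x$ and the fixed point, up to one positive factor. Every other feature has $K_i\le2$.
\item The instance is non-degenerate if no drive vanishes at the fixed point.
\item $A$ depends only on $W$ and $\delta$. It has unit columns for CD, and $L=1$ for PGD and APG.
\end{enumerate}
\end{lemma}
\begin{proof}
We first arrange a start from zero. Let $d$ be the dimension of the network and $x'$ its first iterate from zero. Take a small $\gamma\le1/30$, put $G=\gamma[I,-I]$, and choose $\hat p\ge0$ with $G\hat p=\hat x-x'$. Append coordinates $p\in\R^{2d}$ and then one coordinate $h$.

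For PGD and APG, use the biases $(b,\hat p,H)$ and the matrix
\[
W'=[I,G,0]^\top W[I,G,0]+\gamma aa^\top,\qquad a=(0,\mathbf 1,-1).
\]
It is positive semidefinite and singular. The first iterate is $(x',\hat p,H)$. As long as $p^t=0$ for $t\ge2$, the sequence $x^t+Gp^t$ is the run from $\hat x$. It is bounded independently of $H$, and $h^{t+1}=H+\gamma\bar h^t+O(1)$. For large $H$, induction gives $h^t\in[0.9H,1.1H]$ and $\bar h^t\in[0.7H,2H]$ for $t\ge1$. The drives of $p$ at times $t\ge2$ are then at most $O(1)-0.7\gamma H<0$, so $p$ does stay at zero.

For CD, let $U$ be the strictly upper triangular part of $W$. Obtain $W'$ by linking $x$ to $p$ through $UG$, and each $p_i$ to $h$ by $-\gamma$. Use the biases $(b,\hat p-G^\top U^\top x',H)$. The first sweep gives $x=x'$ and $p=\hat p$. In the second sweep, the coordinates not yet updated contribute $Ux'+UG\hat p=U\hat x$ to the drives of $x$, as in the run from $\hat x$. For large $H$, $p$ is zero from that sweep on.

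In both cases $W'$ satisfies the norm bound for small $\gamma$. For large $H$, the new fixed point is the old one together with $p=0$ and $h>0$, and the new drives there are nonzero. By Property~\ref{prop}, $H$ can be taken of polynomial length.

Now scale the new bias vector $b'$ so that all drives, including those at the fixed point, lie in $(-1,1)$. This only scales the iterates. Set $Q=I-W'$ and $A^\top y=b'+\mathbf 1$. Since $\soft_1(1+\pi)=\pi_+$ for $|\pi|<1$, the Lasso has the same iterates and fixed point as the network. If $x_i^*=0$ has drive $\pi$, then $A_i^\top\theta^*=1+\pi$, which proves the second claim.

Finally, Gaussian elimination writes $Q=\sum_i c_ia_ia_i^\top$ with rational $a_i$ and $c_i>0$. Each $c_i=uv/v^2$ is a sum of polynomially many rational squares, by the binary expansion of the integer $uv$. This gives a rational $A$ with $A^\top A=Q$. Take $y=AQ^{-1}(b'+\mathbf 1)$.
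\end{proof}

The next lemma is a homogeneous version of the simulation in \cite{ss}. Our machines have one tape over $\{0,1\}$ with blank symbol $0$, and they halt by accepting or rejecting.

\begin{lemma}\label{lem:tm}
For every Turing machine $\M$ there are a perfect square $N$, a matrix $M\in\mathbb Q^{N\times N}$, an index $j$, and a polynomial-time map from inputs $\w$ to rational $r^0\in[0,1]^N$ with $r^0_j=0$, such that the sequence $r^{k+1}=(Mr^k)_+$ satisfies:
\begin{enumerate}
\item $(Mr^k)_j=1$ if $\M$ accepts $\w$ after exactly $\tau$ steps and $k=3\tau$. Otherwise $(Mr^k)_j=0$.
\item If $\M$ halts after $\tau$ steps, then $r^{3\tau+2}=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Encode a bit sequence $(a_i)_{i\ge1}$ by $\sum_i2a_i3^{-i}$. A configuration consists of the code $u$ of the tape left of the head, the code $v$ of the rest, and indicators $s_p$ of the state. We use $o=\sum_ps_p$ in place of the constant $1$, so that all forms below are linear. There are three groups of coordinates. Each reads only the preceding group, cyclically, and $r^0$ is supported on the first.

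The first group holds the configuration. The second holds a copy of it, the numbers $(3u-o)_+$ and $(3u-2o)_+$, the same two numbers for $v$, and the coordinate $j$, which copies the indicator of the accepting state. The leading bit of $u$ is $(3u-o)_+-(3u-2o)_+$, and likewise for $v$.

Consider a triple of a non-halting state and two leading bits. The number $\pi$ of its entries that disagree with the configuration is a linear form in the second group. The codes $u',v'$ after the transition for this triple are linear forms in $(u,v,o)$. They are built from $u\mapsto3u-2a$ and $u\mapsto(u+2a)/3$, and are at most $3$ when $u,v\in[0,1]$. The third group holds $(o-\pi)_+$, $(u'-3\pi)_+$ and $(v'-3\pi)_+$ for each triple. These equal $(1,u',v')$ for the applicable triple and vanish for all others. Their sums give the next configuration. In a halting state the whole third group vanishes. Pad with zero coordinates to make $N$ a square.
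\end{proof}

\begin{lemma}\label{lem:gate}
Let $x^t$ be a clock in a network $(W,b)$, with rate $\rho$ and horizon $T$. Let $z^t$ be a gated signal with $3\epsilon\|\Sigma\|_\infty\le\rho^2$ and $\|z^1\|_\infty\le\rho/(2\sqrt N)$, where $N$ is a square. There are explicit rational isometries $J,E$ with $J^\top E=0$ such that the network
\[
\widetilde W=JWJ^\top+\epsilon E\Sigma E^\top,\qquad \tilde b=Jb
\]
has the run $Jx^t+Ez^t$ for $t\le T$. The entries of layer $0$ are coordinates of this network.
\end{lemma}
\begin{proof}
Replace each gate by $4N$ consecutive copies, grouped in $N$ quadruples, and add $N$ coordinates for layer $0$. The map $J$ gives each copy of a gate $g$ the value $x_g/(2\sqrt N)$ and keeps the other clock coordinates. The map $E$ keeps layer $0$, and puts $\frac12z_{\ell,i}(1,1,-1,-1)$ on the $i$-th quadruple of $g_\ell$. Then $\|\widetilde W\|=\max(\|W\|,\epsilon\|\Sigma\|)<1$. For PGD and APG, $\widetilde W\succeq0$. For CD, the diagonal is zero and there are no links inside layer $0$ or among the copies of one gate, so each of these blocks is in effect updated simultaneously.

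Let $\pi^t$ and $\sigma^t$ be the drives of the clock and of the signal. For each method,
\[
\|\sigma^{t+1}\|_\infty\le\rho^2\max(\|z^t\|_\infty,\|z^{t-1}\|_\infty),
\]
so $\|z^t\|_\infty\le\|\sigma^t\|_\infty\le\rho^t/(2\sqrt N)$ for $2\le t\le T$. If the claim holds up to some update, the new drives are given by $J\pi^t+E\sigma^t$. On a copy of $g_\ell$ this equals
\begin{equation}\label{eq:copy}
\frac{\pi^t_{g_\ell}\pm\sqrt N\sigma^t_{\ell,i}}{2\sqrt N},\qquad\text{where }\sqrt N|\sigma^t_{\ell,i}|\le\tfrac12|\pi^t_{g_\ell}|.
\end{equation}
Thus all copies keep their drives if the gate is open, and all become zero if it is closed. This is the gated update. On the remaining coordinates the claim is immediate.
\end{proof}

\begin{lemma}\label{lem:sym}
Give each of $d$ coordinates a level $h(i)\in\{0,\dots,d\}$. Let $D\succeq0$ be supported on level $0$, and let $B_{ik}\neq0$ only if $h(i)>h(k)$. For $\zeta\in(0,1)$, one can compute in polynomial time a symmetric $V$ and a positive diagonal $\Lambda$ with
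\[
D\prec V\preceq D+\zeta I,\qquad \|\Lambda^{-1}V\Lambda-(D+B)\|\le\zeta .
\]
\end{lemma}
\begin{proof}
Put $\gamma=\zeta/(5+5\sum|B_{ik}|)$, $\Lambda=\mathrm{diag}(\gamma^{h(i)})$ and $B'=\Lambda B\Lambda^{-1}$. Both $B'$ and $\Lambda^{-1}B'^\top\Lambda$ have norm at most $\zeta/5$. Take $V=D+B'+B'^\top+\frac35\zeta I$.
\end{proof}

\begin{remark}
Positive diagonal scalings commute with taking positive parts. So Lemma~\ref{lem:sym} realizes a one-directional system up to a small error. This suffices for a clock, where only signs matter. The signal has to be exact, which is what Lemma~\ref{lem:gate} provides.
\end{remark}

\subsection{Strongly Convex Functions}

\subsubsection{Coordinate Descent}

\begin{theorem}\label{thm:cd}
For every $\delta>0$ there are a rational matrix $A$ with unit columns and $L/\mu\le1+\delta$, and a feature $j$, such that the following hold for CD with $\lambda=1$ and rational input $y$.
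\begin{enumerate}
\item It is undecidable whether $K<\infty$, that is, whether $\supp(x^t)=\supp(x^*)$ for all large $t$.
\item No computable function of $y$ bounds $K$ on all inputs where $K$ is finite.
\item It is undecidable whether $K_j\le2$, even under the promise that $x^*_j=0$ and $K_j<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:tm} to a machine $\M$ whose accepted language is undecidable.

\emph{The clock.} Take a small rational $s<0$ and put $a=s^2/(1+s)$. Use three pairs of coordinates, in the order $g_1,g_1',g_2,g_2',g_3,g_3'$, with no biases. Coordinates in different pairs are linked by $a$ if both or neither are primed, and by $-a$ otherwise. Updating a pair sets its difference $x_{g_\ell}-x_{g'_\ell}$ to $a$ times the sum of the other two differences. The successive differences thus obey $u_k=a(u_{k-1}+u_{k-2})$, which is solved by $u_k=s^k$.

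Start pair $\ell$ at $((s^\ell)_+,(s^\ell)_-)$. In sweep $t$ the drive of $g_\ell$ is $s^{3(t-1)+\ell}$, and that of $g'_\ell$ is its negative. This is a clock with infinite horizon and rate $\rho=|s|^3$. Gates $1$ and $3$ are open in even sweeps, and gate $2$ in odd sweeps.

\emph{The signal.} Update the layers in the order $1,0,2,3$. Up to transposition, the nonzero blocks are
\[
\Sigma_{01}=\Sigma_{03}=\Sigma_{23}=I,\qquad \Sigma_{12}=M-I .
\]
Suppose that $z_0=z_2=cr^k$ and $z_1=z_3=0$ after an odd sweep, with $c>0$. The next two sweeps give
\[
\begin{array}{lllll}
\text{even:}& z_1=\epsilon cMr^k, & z_0=\epsilon^2cr^{k+1}, & z_2=0, & z_3=\epsilon^3cr^{k+1};\\[2pt]
\text{odd:}& z_1=0, & z_0=\epsilon^4cr^{k+1}, & z_2=\epsilon^4cr^{k+1}, & z_3=0.
\end{array}
\]
Start with $k=0$ and $c=\rho/(2\sqrt N)$. Lemma~\ref{lem:gate} gives a network $(\widetilde W,0)$ in which coordinate $j$ of layer $0$ becomes nonzero if and only if $\M$ accepts. If $\M$ accepts after $\tau$ steps, this first happens in sweep $6\tau+2$.

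Let $\C$ be the set of coordinates outside layer $0$. By \eqref{eq:copy} and the choice of $c$,
\begin{equation}\label{eq:off}
i\in\C\text{ and }x_i^t>0\quad\Longrightarrow\quad\text{the drive of $i$ in sweep $t+1$ is at most }-\tfrac\rho3x_i^t .
\end{equation}

\emph{Stopping the clock.} Let $\C^+=\C\cup\{j\}$. Choose a small $\gamma>0$ with $\omega:=|\C^+|\gamma^2\le\frac14$. Then choose $s$ and $\epsilon$ so small that $\|\widetilde W\|_\infty\le\omega/4$. Finally choose $\alpha>0$ with $\alpha^2\le\min(\rho/3,\omega/8)$.

Append coordinates $p_i$ for $i\in\C^+$, and a last coordinate $m$. For now, let these take their drives without a positive part. Link $i$ to $p_i$ by $\alpha$, link $p_i$ to $m$ by $\gamma$, and link $i$ to $m$ by $-\kappa_i\alpha\gamma$, where $\kappa_j=2$ and $\kappa_i=1$ for $i\in\C$. Start from $p_i^1=\alpha x_i^1$ and $m^0=m^1=0$. Then
\begin{equation}\label{eq:latch}
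p_i^t=\alpha x_i^t+\gamma m^{t-1},\qquad m^t=\omega m^{t-1}-\alpha\gamma x_j^t\le0,
\end{equation}
and the drive of $i\in\C^+$ in sweep $t+1$ receives the extra term
\begin{equation}\label{eq:extra}
\alpha^2x_i^t+\alpha\gamma(m^{t-1}-\kappa_im^t).
\end{equation}
Until $x_j$ becomes nonzero we have $m=0$, and by \eqref{eq:off} the extra term changes no iterate. So if $\M$ does not accept, then $x_j$ stays zero and the gates switch forever.

Suppose that $\M$ accepts. By \eqref{eq:latch}, $m^t\le-c'\omega^t$ for some $c'>0$ and all large $t$. Let $X_t$ be the largest of the original coordinates after sweep $t$. Using \eqref{eq:latch} and $\omega\le\frac14$, the term \eqref{eq:extra} is at most $2\alpha^2X_t+\frac12\alpha\gamma m^{t-1}$. Hence
\[
X_{t+1}\le\tfrac\omega4\max(X_t,X_{t+1})+\tfrac\omega4X_t,\qquad\text{so}\qquad X_{t+1}\le\tfrac\omega2X_t .
\]
The drives in $\C^+$ are therefore at most $\frac\omega2X_t+\frac12\alpha\gamma m^{t-1}$, which is negative for all large $t$. The rest of layer $0$ is linked only to $\C$. So all the original coordinates are eventually zero.

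\emph{The instance.} The run just described is coordinate descent on a positive definite quadratic form, from a bounded start. Its entries are thus smaller in absolute value than a constant $H$ independent of $\w$. Let $W$ be the full matrix, and let $x^\circ$ equal $H$ on the appended coordinates and $0$ elsewhere. Use the bias $(I-W)x^\circ$ and shift the start by $x^\circ$. This shifts the whole run by $x^\circ$ and keeps the appended coordinates positive. We obtain a genuine network with fixed point $x^\circ$, and $\|W\|$ is as small as we wish.

Apply Lemma~\ref{lem:lasso}. The design does not depend on $\w$, and $x_j^*=0$. If $\M$ does not accept, then $K=\infty$ and $K_j\le2$. If it accepts after $\tau$ steps, then $6\tau+2<K_j\le K<\infty$. This proves the first and third claims. A computable bound on $K$ would bound $\tau$ and so decide acceptance, which proves the second.
\end{proof}

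\begin{remark}
As optimization problems these instances are very easy: the columns are almost orthonormal, and the dimension is fixed. They are degenerate, and they must be, since Theorem~\ref{thm:exp} shows that the non-degenerate case is decidable.
\end{remark}

\subsubsection{Accelerated Proximal Gradient}
Consider a network without biases. Put $\Gamma_1=1$ and $\Gamma_{t+1}=\Gamma_t\beta_{t+1}/(1+\beta_{t+1})$, and write $x^t=\Gamma_t\xi^t$ with $\xi^0=0$. Then $\bar x^t=(1+\beta_t)\Gamma_t\Delta\xi^t$, where $\Delta\xi^t=\xi^t-\xi^{t-1}$. With $V=\nu W$, the update becomes
\begin{equation}\label{eq:normal}
\xi^{t+1}=\nu_t\,(V\Delta\xi^t)_+,\qquad \nu_t\in[1,\tfrac54].
\end{equation}
The same rescaling applies to gated signals. Note that $\Gamma_{t+1}/\Gamma_t\ge4/(5\nu)$.

\begin{lemma}\label{lem:apgclock}
Under Assumption~\ref{ass}, APG has a clock with infinite horizon, no biases, $\|W\|\le1.6/\nu$, and five gates. All gates are open at $t=2$. For $t\ge3$, gate $\ell$ is open if and only if $t\equiv\ell+4\pmod6$.
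\end{lemma}
\begin{proof}
We first study \eqref{eq:normal} with an asymmetric matrix $D+B$ in place of $V$. Index time by $n=t-1$. Each occurrence of $\phi$ denotes some factor in $[1,\frac54]$.

\emph{An oscillator.} Level $0$ has coordinates $u,v$, with
\[
D=\begin{pmatrix}a&-e\\-e&e\end{pmatrix},\qquad a=1.58,\quad e=10^{-3}.
\]
Call the oscillator \emph{ready} at time $0$ if $u_0>0$, $u_{-1}=v_0=0$ and $0\le v_{-1}\le2u_0$. Normalize $u_0=1$. The next six steps give
\[
\begin{array}{ll}
u_1=\phi(a+ev_{-1})\in[1.58,1.978], & v_1=0,\\
u_2=\phi a(u_1-1)\in[0.58u_1,0.98u_1], & v_2=0,\\
u_3=0, & v_3=\phi e(u_1-u_2)\in(0,0.525eu_1],\\
u_4=0, & v_4=\phi e(u_2+v_3)\ge0.58eu_1>v_3,\\
u_5=0, & v_5=\phi e(v_4-v_3)\in(0,1.25ev_4],\\
u_6=\phi e(v_4-v_5)\ge0.99ev_4, & v_6=0.
\end{array}
\]
Every zero in this list comes from a strictly negative drive. Moreover $v_5<1.3u_6$ and $u_6\ge e^2/2$. So the oscillator is ready again at time $6$, and the pattern repeats.

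\emph{Pulses.} Add coordinates $p_1,\dots,p_{12}$ on levels $1,\dots,12$. The drive of $p_1$ is $\phi\Delta u$, and that of $p_{i+1}$ is $\phi\Delta p_i$. At time $0$ put $p_6=p_{12}=1$ and the other $p_i$ equal to zero. At time $-1$ put all of them equal to zero.

The coordinate $p_1$ is positive exactly at times $n\equiv1,2\pmod 6$. Its values in the first period are $u_1/(a+ev_{-1})$ and $u_2/a$. The second is smaller than the first, and the same holds in every period. It follows that, for $2\le i\le12$ and $n\ge0$, the coordinate $p_i$ is positive exactly when $n\equiv i\pmod6$. Each pulse is multiplied by some $\phi$ as it moves along the chain. Its height is always at least $(4/5)^{12}e^2/2>10^{-8}$ times any height of the pulse before it.

\emph{Gates.} On level $13$, give $g_\ell$ the drive $\phi\Delta s_\ell$, where
\[
s_\ell=\sum_{i=0}^5100^{-i}p_{\ell+2+i},\qquad \ell=1,\dots,5 .
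\]
At each time $n\ge0$ exactly one term is nonzero. For $n\ge1$, the sum strictly increases if $n\equiv\ell+2$, because $10^{-8}>100^{-5}$. At all other times $n\ge1$ it is multiplied by $\phi/100$. It also increases at $n=0$. So the gates have the stated pattern, with nonzero drives. We start from the values above, with $u_0=1$, $v_{-1}=0$ and the gates at zero.

\emph{Robustness.} Each positive level reads only lower levels at the last two times. So from time $25$ on, the state does not depend on the initial values outside the oscillator. Hence there is a constant $C\ge2$ such that, from any ready start, all entries at times $29$ and $30$ are at most $(C-1)u_{30}$. Let $\mathcal R$ be the compact set of nonnegative pairs of consecutive states that are ready, have $u=1$ at the later time, and have all entries at most $C$.

Now replace $D+B$ by a matrix within distance $\zeta$. The first $60$ steps are uniformly continuous in the matrix, in the start in $\mathcal R$, and in the factors $\phi$. So for a small enough constant $\zeta\le0.01$, the following hold for every start in $\mathcal R$:
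\begin{itemize}
\item The drives of $u,v$ at times $1,\dots,60$, and those of the gates at times $31,\dots,60$, keep their signs and are uniformly bounded away from zero.
\item The pair at times $29,30$ lies in $c\mathcal R$, with $c$ bounded below by a positive constant. The equalities $u_{29}=v_{30}=0$ persist because their drives are strictly negative.
\end{itemize}
For our particular start, which lies in $\mathcal R$, the gates also keep their strict signs at times $1,\dots,30$. By homogeneity and induction over blocks of $30$ steps, the gate pattern holds forever, and the gate drives decay at most geometrically.

Take $V$ from Lemma~\ref{lem:sym} and put $W=V/\nu$. Undoing the scalings by $\Lambda$ and $\Gamma_t$ preserves a geometric lower bound on the gate drives, which gives a rate $\rho$.
\end{proof}

\begin{theorem}\label{thm:apg}
For every momentum sequence satisfying Assumption~\ref{ass}, there are a rational matrix $A$ with $L/\mu\le3$ and a feature $j$ such that the following holds for APG with $\eta=1/L$, $\lambda=1$ and rational input $y$. It is undecidable whether $K_j\le2$, even under the promise that $x_j^*=0$ and $K_j<\infty$. No computable function of $y$ bounds $K_j$ on these inputs.
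\end{theorem}
\begin{proof}
Take $\M$ as in Theorem~\ref{thm:cd} and the clock of Lemma~\ref{lem:apgclock}. Arrange layers $0,\dots,5$ in a ring. Put $\Sigma_{43}=M$ and $\Sigma_{34}=M^\top$, link all other neighbours by $I$, and put $\alpha I$ on the diagonal, with $\alpha\ge1$ large enough that $\Sigma\succeq0$. Choose $\epsilon$ small enough for Lemma~\ref{lem:gate} and such that $\frac54\alpha\nu\epsilon\le1$. We describe the signal in the scaling of \eqref{eq:normal}.

We claim that for $t=2+6k$, layers $5,0,1$ vanish at times $t-1$ and $t$, and $\Delta z_4^t$ is a positive multiple of $q:=Mr^k$. Start with a small positive multiple of $r^0$ in layer $3$ and zero elsewhere. Only layers $2,3,4$ are driven at time $2$, so the claim holds for $k=0$. Given the claim for $k$, the next six steps are as follows, with positive scalars $c_i$ and all unlisted layers zero:
\[
\begin{array}{c|l|l|l}
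\text{time}&\text{drive of layer $0$, divided by }\phi\nu\epsilon&z_0&\text{open layer}\\
\hline
t+1&0&0&z_5=c_1q\\
t+2&c_1q&c_2q_+&\text{none}\\
t+3&\alpha c_2q_+-c_1q&c_3q_-&z_1=c_4q_+\\
t+4&\alpha(c_3q_--c_2q_+)+c_4q_+&c_5q_-&z_2=c_6q_+\\
t+5&\alpha(c_5-c_3)q_--c_4q_+&0&z_3=c_7q_+\\
t+6&-\alpha c_5q_-&0&z_4=c_8Mq_+
\end{array}
\]
The third column uses $\alpha c_2\le c_1$, $c_4\le\alpha c_2$ and $c_5\le c_3$, which all follow from $\frac54\alpha\nu\epsilon\le1$. Since $q_+=r^{k+1}$, the claim holds for $k+1$.

By Lemma~\ref{lem:tm}, coordinate $j$ of layer $0$ is always zero if $\M$ does not accept. If $\M$ accepts after $\tau$ steps, it is nonzero only at time $18\tau+4$. The network of Lemma~\ref{lem:gate} has fixed point zero and norm at most $1.6/3<2/3$. Lemma~\ref{lem:lasso} gives a design independent of $\w$, with $L=1$ and $\mu\ge1/3$. In the first case $K_j\le2$, and in the second $K_j=18\tau+5$. Both assertions follow.
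\end{proof}

\begin{remark}
The result does not come from badly tuned momentum. For a rational constant $\beta\in(0,1)$, take $\nu=(1+\beta)^2/\beta$ and add an isolated coordinate with diagonal entry $4/\nu$ and negative bias to the final network. Then $\beta=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$, which is the textbook choice for the resulting instance.
\end{remark}

\subsubsection{Complexity under Non-Degeneracy}

\begin{lemma}\label{lem:pgdclock}
Given $T\ge2$, one can compute in time $\poly(\log T)$ a clock for PGD with horizon $T$ and $W\succ0$, together with a rate $\rho$. It has two gates. Gate $1$ is open if and only if $t\equiv2\pmod 3$, and gate $2$ if and only if $t\equiv0\pmod3$.
\end{lemma}
\begin{proof}
On integers, the map $n\mapsto n-c[(n-c+1)_+-(n-c)_+]$ subtracts $c$ exactly when $n\ge c$. Applying it for $c=3\cdot2^i$, with $i$ decreasing from $\lceil\log_2T\rceil$ to $0$, reduces every $n\in\{0,\dots,T\}$ modulo $3$. Every function on $\{0,1,2\}$ is affine in $n$ and $(n-1)_+$. So there is a layered circuit of affine maps and positive parts, of depth $p=O(\log T)$ and width $3$, whose two outputs have drives $\pm1$ in the required pattern on inputs $0,\dots,T$.

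Feed this circuit from a counter on level $0$ with update $n\leftarrow(n+1)_+$. At time $1$, initialize level $i$ with its value on input $p-i+1$. At time $t$ the output level then holds its value on input $t$. We have obtained a system $\xi^{t+1}=(V_0\xi^t+b)_+$ with the right gate drives.

The only cycle of $V_0$ is the loop of weight $1$ at the counter. So there is $C=2^{\poly(\log T)}$ with $\|\,|V_0|^k\|_\infty\le C$ for all $k$ and $\|\xi^t\|\le C$ for $t\le T$. Lower the loop to $1-2\zeta$, apply Lemma~\ref{lem:sym}, and let $W=V$, with bias $\Lambda b$. Then $0\prec W\prec I$. The rescaled run $\tilde\xi^t=\Lambda^{-1}x^t$ from $\tilde\xi^1=\xi^1$ satisfies, coordinatewise,
\[
|\tilde\xi^{t+1}-\xi^{t+1}|\le|V_0|\,|\tilde\xi^t-\xi^t|+3\zeta\|\tilde\xi^t\|\mathbf 1,
\]
and the same bound holds for the difference of the drives. Let $d$ be the dimension and choose $\zeta$ with $3\zeta TC(C+d)\le\frac12$. By induction, all these differences are at most $\frac12$ up to time $T$. Take $\rho=\frac12\min_i\Lambda_{ii}$.
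\end{proof}

\begin{theorem}\label{thm:exp}
For each of PGD and CD, the following problem is EXPTIME-complete: given a non-degenerate instance, a feature $j$ with $x_j^*=0$ and an integer $k$, decide whether $K_j\le k$. Moreover, for some $c>0$ it is EXPTIME-hard to distinguish $K_j\le2$ from $K_j>2^{\ell^c}$, where $\ell$ is the length of the instance. For PGD, hardness holds with $\eta=1/L$.
\end{theorem}
\begin{proof}
\emph{Membership.} Non-degeneracy can be checked in polynomial time. The numbers $\mu$, the nonzero $|x_i^*|$, and the nonzero margins $\lambda-|A_i^\top\theta^*|$ are all at least $2^{-\poly(\ell)}$. So $x^t$ has the right support once $x^{t-1}$ and $x^t$ are within $2^{-\poly(\ell)}$ of $x^*$.

PGD contracts the distance to $x^*$ by the factor $1-\eta\mu$. A sweep of CD decreases $\PP$ by at least $\frac\mu2\|x^{t+1}-x^t\|^2$, and ends at a point with a subgradient of norm at most $\|Q\|_F\|x^{t+1}-x^t\|$. Hence
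\[
\PP(x^{t+1})-\PP(x^*)\le(\|Q\|_F/\mu)^2\big(\PP(x^t)-\PP(x^{t+1})\big).
\]
In both cases $K\le2^{\poly(\ell)}$. The iterate $x^t$ has $\poly(\ell,t)$ bits, so direct simulation computes $K_j$ in exponential time.

\emph{The simulation.} Let $\M$ decide an EXPTIME-complete language, padded so that its running time $\tau$ on $\w$ satisfies $2^{|\w|}\le\tau\le\bar\tau=2^{\poly(|\w|)}$. Put $T=9\bar\tau+9$. For CD, use the clock and signal of Theorem~\ref{thm:cd}, without the part that stops the clock. For PGD, use Lemma~\ref{lem:pgdclock} and the symmetric matrix with blocks
\[
\Sigma_{00}=\Sigma_{01}=\Sigma_{02}=I,\qquad\Sigma_{21}=M-3I,\qquad\Sigma_{11}=\Sigma_{22}=\alpha I,
\]
where $\alpha$ is large enough that $\Sigma\succ0$. From a time $t\equiv1\pmod3$, the signal $(z_0,z_1,z_2)$ evolves, for $r\ge0$, as
\[
(r,0,0)\ \to\ \epsilon(r,r,0)\ \to\ \epsilon^2\big(2r,0,(M-2I)r\big)\ \to\ \epsilon^3\big((Mr)_+,0,0\big).
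\]
Start from a small positive multiple of $(r^0,0,0)$. For either method, Lemma~\ref{lem:gate} gives a network $(\widetilde W,\tilde b)$ whose signal is zero by time $T$. Before then, coordinate $j$ becomes nonzero if and only if $\M$ accepts, and it does so after time $\tau$.

\emph{Removing degeneracy.} Append coordinates $h_1,h_2,m$, starting at zero, with biases $H,H,-4\gamma HT$. Link $m$ to each $h_i$ by $\gamma$, and to every old coordinate by $-\gamma$. For CD, link $h_1$ to $h_2$ by $1-\frac1{4T}$ and put $\omega=0$. For PGD, give each $h_i$ the diagonal entry $1-\frac1{4T}$, and give $m$ the diagonal entry $\omega=\frac12$.

For small $\gamma$, of polynomial length and with $8T\gamma^2<\frac12$, the matrix has norm below $1$. For PGD it is also positive semidefinite for small $\gamma$. This follows from the Schur complement, because $\mathbf 1$ lies in the range of $\widetilde W$, which is the sum of the ranges of $J$ and $E$.

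While $m=0$ we have $h_i^t\le2Ht$. So $m^t=0$ for $t\le T$, and the run is unchanged up to time $T$. For large $H$, the fixed point has all old coordinates zero and
\[
m^*=\frac{4\gamma HT}{1-\omega-8T\gamma^2}>0,\qquad h_i^*=4T(H+\gamma m^*)>0 .
\]
Indeed, the old drives there are $\tilde b_i-\gamma m^*<0$. Thus no drive vanishes at the fixed point.

At time $T$, layer $0$ is zero and all copies of each gate are equal. This persists, because the copies then receive equal drives and layer $0$ receives the drive $-\gamma m\le0$. So $x_j$ is zero after time $T$. Lemma~\ref{lem:lasso} now gives a non-degenerate instance of length $\poly(|\w|)$, with $K_j\le2$ if $\M$ rejects and $K_j>2^{|\w|}$ if it accepts. Since EXPTIME is closed under complement, the theorem follows.
\end{proof}

\begin{remark}
As $\mathrm P\ne\mathrm{EXPTIME}$, this needs no complexity assumption. One can certify in polynomial time that a feature is inactive, but one cannot decide in polynomial time whether the solver has finished with it. Upper bounds such as those of \cite{nsh} remain valid, but every polynomial-time upper bound on $K_j$ is exponentially loose on some instances. The instances of Theorem~\ref{thm:exp} are ill-conditioned, which the membership proof shows to be necessary.
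\end{remark}

\subsection{Nonstrongly Convex Functions}
The clock of Lemma~\ref{lem:pgdclock} has a finite horizon. We now show that this cannot be avoided, even without strong convexity. For a set $P$ of coordinates, let $\Pi_P$ take the positive part on $P$ and leave the other coordinates unchanged.

\begin{lemma}\label{lem:stab}
If $W\succeq0$ and $e^{t+1}=\Pi_P(We^t)$, then $\{i\in P:e_i^t>0\}$ is eventually constant.
\end{lemma}
\begin{proof}
We use induction on the rank of $W$. The claim is clear if some $e^t$ is zero, and this covers rank zero. Otherwise, for $t\ge1$ put $u_t=e^t/\|e^t\|$ and $\rho_t=\|e^{t+1}\|/\|e^t\|$, so that $\Pi_P(Wu_t)=\rho_tu_{t+1}$.

For all $z$ we have $\langle z,\Pi_Pz\rangle=\|\Pi_Pz\|^2$, and $\langle z,u\rangle\le\langle\Pi_Pz,u\rangle$ whenever $u$ is nonnegative on $P$. As in the power method,
\[
\rho_t=\langle Wu_t,u_{t+1}\rangle=\langle u_t,Wu_{t+1}\rangle\le\rho_{t+1}.
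\]
So $\rho_t$ increases to some $\rho\in(0,\|W\|]$. Since $W\succeq0$,
\[
2\rho_t\le\langle Wu_t,u_t\rangle+\langle Wu_{t+1},u_{t+1}\rangle\le\rho_t\langle u_t,u_{t+1}\rangle+\rho_{t+1},
\]
which gives $u_{t+1}-u_t\to0$. Fix a limit point $u$ of $(u_t)$. It satisfies $\Pi_P(Wu)=\rho u$.

Split $P$ into $P_+,P_0,P_-$ according to the sign of $Wu$. Then $u$ vanishes on $P_0\cup P_-$. Let $\widehat W$ be $W$ with the rows and columns in $P_-$ set to zero. We have $\widehat Wu=\rho u$. So $W'=\widehat W-\rho uu^\top$ is positive semidefinite and has smaller rank than $W$. Choose $r>0$ such that $W(u+v)$ has the signs of $Wu$ on $P_+\cup P_-$ whenever $\|v\|\le r$.

There is a time $t$ at which $u_{t-1}$ and $u_t$ are both so close to $u$ that
\begin{equation}\label{eq:trap}
e^t=au+v,\qquad a>0,\quad v\perp u,\quad\|v\|\le ra,\quad e^t=0\text{ on }P_- .
\end{equation}
Then $e^{t+1}$ is positive on $P_+$ and zero on $P_-$. Because $u$ vanishes on $P_0$,
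\[
e^{t+1}=\Pi_{P_0}(\widehat We^t)=\rho au+v',\qquad v'=\Pi_{P_0}(W'v)\perp u .
\]
Now $\|e^{t+1}\|\le\rho\|e^t\|$ implies $\|v'\|\le\rho\|v\|$. So \eqref{eq:trap} holds at time $t+1$, and hence forever. From then on, $e^t$ agrees on $P_0$ with an orbit of $v\mapsto\Pi_{P_0}(W'v)$, to which the induction hypothesis applies.
\end{proof}

\begin{theorem}\label{thm:pgd}
For every Lasso instance, every starting point and every $\eta\in(0,1/L]$, the sign pattern of the PGD iterates is eventually constant. For rational data, the final pattern, the time at which it is reached, and all the times $K_j\in\mathbb N\cup\{\infty\}$ are computable.
\end{theorem}
\begin{proof}
With these step sizes, PGD converges to a minimizer $x^*$ \cite{cw}. Put $W=I-\eta Q\succeq0$ and $p=Wx^*+\eta A^\top y$. For small $h$, the difference $\soft_{\eta\lambda}(p_i+h)-x_i^*$ equals
\[
h\ \text{ if }|p_i|>\eta\lambda,\qquad 0\ \text{ if }|p_i|<\eta\lambda,\qquad \pm(\pm h)_+\ \text{ if }p_i=\pm\eta\lambda .
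\]
Coordinates of the first kind eventually have the sign of $x_i^*$, and those of the second kind are eventually zero. Delete the latter, and reverse the coordinates with $p_i=-\eta\lambda$. The matrix stays positive semidefinite. For large $t$, the error $x^t-x^*$ satisfies the recursion of Lemma~\ref{lem:stab}, with $P$ the set of coordinates of the third kind. This proves the first claim.

For the second, we can test whether the pattern of $x^t$, with support $S$, persists forever. While it persists, PGD is an affine recursion with the symmetric matrix $W_{SS}$, whose eigenvalues lie in $[0,1]$. Persistence is equivalent to finitely many linear inequalities holding along the whole affine orbit. After $k\ge1$ steps, each of them concerns the sign of an expression
\[
a+a'k+\sum_ic_i\rho_i^k,
\]
with computable real algebraic coefficients and distinct algebraic $\rho_i\in(0,1)$. Either the expression is identically zero, or its dominant term fixes its sign beyond a computable $k$. So the test is effective. Apply it at $t=0,1,\dots$ until it succeeds, which it does by the first claim. The limit of that affine orbit is $x^*$, and the times $K_j$ can then be read off.
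\end{proof}

\begin{remark}
Theorem~\ref{thm:pgd} sharpens the inclusions of \cite{fmp} for the Lasso: the support settles on a single set between $\supp(x^*)$ and $\mathcal S^*$. In particular, PGD always ends in one affine regime. The clocks of Theorem~\ref{thm:cd} and Lemma~\ref{lem:apgclock} show that the support of CD and of APG need not settle at all.
\end{remark}

\section{Conclusion}
We showed that the distinction between implicit and explicit model identification is one of computational complexity. The model of a strongly convex Lasso can be computed in polynomial time. Recognizing that a solver has identified a feature is undecidable for CD and APG, and it is EXPTIME-complete for PGD and CD under non-degeneracy. Among the three methods, only PGD always stabilizes. The results concern exact iterates, and the simulations use geometrically small coordinates, so they do not apply to runs in fixed precision. Randomized coordinate and sample selection, as used in \cite{bgh}, remains open, as do the dashes in Table~\ref{tab}.

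\end{document}
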